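# The Price of Adaptation for a Coordinate of the Minimizer in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimax theory of Zhu, Chatterjee, Duchi and Lafferty gives a benchmark for each convex function and each linear functional of its minimizer: a modulus of continuity, evaluated at the noise level $\sigma/\sqrt T$. We ask how far this level must be raised before one algorithm can meet the benchmark at every function. In each fixed dimension $d$, allowing an additive error $\delta$, the answer is a factor $(1+o(1))\sqrt{2d\log(1/\delta)}$. This factor suffices for all linear functionals at once, with no smoothness or growth assumption, and it is necessary for any single one. For $d\ge2$ the logarithm persists even when the benchmark has the parametric order $T^{-1/2}$. The upper bound rests on a tradeoff between the slope and the dimension of the sets on which a convex function is nearly flat.

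## 1 Introduction

Worst-case bounds for stochastic convex optimization say little about a particular objective. Zhu et al. (2016) proposed to measure the difficulty of a function $f$ by the hardest two-function problem that contains it. For $T$ subgradient queries with Gaussian noise of variance $\sigma^2$, they showed that this local minimax complexity is governed by a modulus of continuity $\omega_f(\sigma/\sqrt T)$. The modulus is the radius of the *flat set*, on which $f$ has a subgradient of norm at most $\sigma/\sqrt T$. In one dimension they attained it by bisection, up to logarithmic factors.

They also noted that the benchmark makes sense for a single coordinate $v^\top x_f^*$ of the minimizer. The corresponding modulus $\omega_{f,v}$ is the extent of the flat set in direction $v$. It can be far smaller than $\omega_f$, since one parameter may be well determined while the others are not. For smooth, strongly convex functions it is attained by averaged stochastic gradient descent. It is natural to ask whether it can be attained in general, and if not, what the other coordinates cost.

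We answer this question with a sharp constant. Consider guarantees of the form

$$|v^\top(\hat x-x_f^*)|\le\omega_{f,v}\Big(p_T\,\frac{\sigma}{\sqrt T}\Big)+\delta\qquad\text{for every convex } f .$$

We show that in every fixed dimension the smallest possible price is

$$p_T=(1+o(1))\sqrt{2d\log(1/\delta)} .$$

The price is the same whether one direction $v$ is of interest or all of them are. Equivalently, it takes $(2+o(1))\,d\sigma^2\epsilon^{-2}\log(1/\delta)$ queries to come within $\delta$ of the flat set at level $\epsilon$. Locating a point requires $d\log(1/\delta)$ nats, and a gradient of norm $\epsilon$ carries about $\epsilon^2/(2\sigma^2)$ nats. So the search can be run at channel capacity, although the shape of $f$ is unknown. A sharp constant of this kind was known in one dimension (Gretta and Price, 2023). In higher dimensions, recursive regularization gives bounds with a cubed logarithm (Foster et al., 2019).

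We also show that for $d\ge2$ the benchmark is unattainable even when it has the parametric rate. For every algorithm there is a fixed function whose local minimax complexity for the first coordinate is of order $\sigma/\sqrt T$, but on which the error is of order $\sigma\sqrt{d\log T/T}$ infinitely often.

Section 2 sets up the problem and states these results. Section 3 describes the algorithm, and Section 4 discusses related work and open questions. Proofs are in the appendices.

## 2 Local minimax complexity of a coordinate

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, and write $\mathbb B(c,r)$ for a closed Euclidean ball. Subgradients are taken relative to $\mathcal C$, so that $q\in\partial f(x)$ means $f(y)\ge f(x)+\langle q,y-x\rangle$ for all $y\in\mathcal C$.

Each convex function comes with a fixed measurable selection $f'(x)\in\partial f(x)$. Let $\mathcal F$ be the class of those with $\|f'\|\le L$. A query at $x\in\mathcal C$ returns $f'(x)$ plus independent $\mathsf N(0,\sigma^2I_d)$ noise, and $\mathcal A_T$ is the set of randomized algorithms that make at most $T$ queries.

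Let $\mathcal X_f^*$ be the set of minimizers of $f$. For a unit vector $v$, put

$$\mathrm{err}_v(x,f)=\inf_{y\in\mathcal X^*_f}|v^\top(x-y)|,\qquad \kappa(f,g)=\sup_{x\in\mathcal C}\|f'(x)-g'(x)\| .$$

The local minimax complexity and the modulus are

$$R_T(f;v)=\sup_g\inf_{A\in\mathcal A_T}\max_{h\in\{f,g\}}\mathbb E_h\,\mathrm{err}_v(\hat x_A,h),\qquad 
\omega_{f,v}(\epsilon)=\sup_{g:\,\kappa(f,g)\le\epsilon}\ \inf_{x\in\mathcal X_g^*}\mathrm{err}_v(x,f),$$

where $g$ ranges over all Lipschitz convex functions. The two-point arguments of Zhu et al. (2016) give

$$\tfrac18\,\omega_{f,v}(\sigma/\sqrt T)\le R_T(f;v)\le\sup_{s\ge0}\ \omega_{f,v}(s)\,e^{-Ts^2/(8\sigma^2)}. \tag{2.1}$$

The left side is Le Cam's bound. The right side comes from testing $f$ against $g$ at a point where their subgradients differ most.

Define the flat set

$$\mathcal I_f(\epsilon)=\{x\in\mathcal C:\ \|q\|\le\epsilon\text{ for some }q\in\partial f(x)\}.$$

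For $\epsilon'<\epsilon$,

$$\sup_{x\in\mathcal I_f(\epsilon')}\mathrm{err}_v(x,f)\le\omega_{f,v}(\epsilon)\le\sup_{x\in\mathcal I_f(\epsilon)}\mathrm{err}_v(x,f). \tag{2.2}$$

Indeed, if $q\in\partial f(x)$, then $x$ is the only minimizer of $f-\langle q,\cdot\rangle+(\epsilon-\epsilon')\|\cdot-x\|$, which gives the first inequality. If $\kappa(f,g)\le\epsilon$, then $f-g$ is $\epsilon$-Lipschitz. A minimizer $x$ of $g$ therefore minimizes $f+\epsilon\|\cdot-x\|$, and so lies in $\mathcal I_f(\epsilon)$.

**Example 2.1.** For $f(x)=\frac12x_1^2+\frac14x_2^4$, the two coordinates have moduli $\epsilon$ and $\epsilon^{1/3}$. The Euclidean modulus reflects only the second. For $f(x)=s\|x-z\|_1$ and $s\sqrt j\le\epsilon<s\sqrt{j+1}$, the flat set in the interior of $\mathcal C$ is the union of the $j$-dimensional coordinate planes through $z$. Thus flat sets need not be convex, and their dimension can grow with the level.

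### 2.1 The exact price of adaptation

**Theorem 2.2.** *Fix $d,\mathcal C,L,\sigma$ and $\gamma\in(0,1)$. Let $\delta_T\to0$ with $\log(1/\delta_T)=o(T)$, and set*

$$\epsilon_T=\sigma\sqrt{\frac{2d\log(1/\delta_T)}{T}} .$$

*(a) There are algorithms $A_T\in\mathcal A_T$ such that, with probability tending to one uniformly over $f\in\mathcal F$, the output $\hat x$ lies within $\delta_T$ of $\mathcal I_f((1+\gamma)\epsilon_T)$ and*

$$\mathrm{err}_v(\hat x,f)\le\omega_{f,v}\big((1+\gamma)\epsilon_T\big)+\delta_T\quad\text{for all unit vectors }v .$$

*(b) Suppose that $\mathcal C$ has nonempty interior. For any one unit vector $v$ and any algorithms $A_T\in\mathcal A_T$,*

$$\inf_{f\in\mathcal F}\mathbb P_f\Big(\mathrm{err}_v(\hat x,f)\le\omega_{f,v}\big((1-\gamma)\epsilon_T\big)+\delta_T\Big)\to0 .$$

For the functions used in (b), the flat set at level $(1-\gamma)\epsilon_T$ is a single point. Hence multiplying the modulus by a constant does not help.

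**Remark 2.3.** Suppose that $f$ is convex on $\mathbb R^d$, with $H$-Lipschitz gradient and a minimizer in the unit ball. Applying Proposition 3.2 below on a larger ball, with accuracy $T^{-1/2}$, gives

$$\|\nabla f(\hat x)\|\le(1+o(1))\,\sigma\sqrt{d\log T/T}$$

with probability tending to one. The constant is optimal (Appendix A.2).

Under the growth condition of Zhu et al., the price can be moved outside the modulus.

**Corollary 2.4.** *For each $\nu_0>0$ there are algorithms with the following property. Suppose that, for some $\epsilon_0>0$ and $0<\nu\le\nu_0$, we have $\omega_{f,v}(\epsilon_0)>0$ and $\omega_{f,v}(c\epsilon)\le c^\nu\omega_{f,v}(\epsilon)$ whenever $c\ge1$ and $c\epsilon\le\epsilon_0$. Then with probability tending to one,*

$$\mathrm{err}_v(\hat x,f)\le(1+o(1))\,(\nu_0d\log T)^{\nu/2}\,\omega_{f,v}(\sigma/\sqrt T).$$

To see this, take $\delta_T=T^{-\nu_0/2}$, which is $O(\omega_{f,v}(\sigma/\sqrt T))$, and let $\gamma\to0$ slowly.

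### 2.2 The benchmark is not attainable

The hard functions in Theorem 2.2(b) change with $T$, and their moduli jump. The next result shows that neither feature is responsible for the logarithm.

Let $\mathcal C$ be the unit ball, $L=2$ and $v=e_1$. Call $f\in\mathcal F$ *regular* if $\epsilon/2\le\omega_{f,v}(\epsilon)\le2\epsilon$ for all small $\epsilon$. By (2.1), every regular function has $R_T(f;v)\asymp\sigma/\sqrt T$.

**Theorem 2.5.** *Let $d\ge2$. For any algorithms $A_T\in\mathcal A_T$ there is a regular function $f$, not depending on $T$, such that*

$$\limsup_{T\to\infty}\ \mathbb P_f\left(\mathrm{err}_v(\hat x,f)\ge\frac\sigma3\sqrt{\frac{(d-1)\log T}{T}}\right)\ge\frac12 .$$

Conversely, Theorem 2.2(a) with $\delta_T=T^{-1/2}$ gives error at most $3\sigma\sqrt{d\log T/T}$ at every regular function, with probability tending to one. The price for regular functions is therefore $\sqrt{d\log T}$, up to an absolute constant.

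The loss arises because a two-point procedure is told where to query. The evidence about the first coordinate can be confined to a small region of the other $d-1$ coordinates, and an adaptive algorithm must first find that region.

## 3 An adaptive optimization algorithm

We multiply $f$ by a constant so that the noise is $\mathsf N(0,NI_d)$ and $\|f'\|\le B\sqrt N$, where $B$ is fixed and $N$ is large. One unit of *time* is $N$ queries. The goal is then to come within $e^{-n}$ of $\mathcal I(\sqrt d)=\mathcal I_f(\sqrt d)$ in time about $2n$.

Informally, there are two cases. Suppose first that for some $j\ge1$ the set $\mathcal I(\sqrt j)$ contains a $j$-dimensional piece on which the slope is nearly constant. Near that piece, $j$ components of the gradient are fixed. We restrict $f$ to an orthogonal slice and find slope $\sqrt{d-j}$ there by induction. The squared slopes add up to $d$.

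Otherwise, every $\mathcal I(\theta)$ has dimension at most $\theta^2$. Suppose that the shape of $f$ is known but its position is not, and query where the posterior mean gradient vanishes. Let $H(s,t)$ be the posterior entropy of the minimizer at resolution $e^{-s}$ and time $t$. If the gradient at the query has norm $\theta$, then $-\partial_tH\approx\theta^2/2$. The query also lies in $\mathcal I(\theta)$, which confines the minimizer to a set of dimension at most $\theta^2$, so $\partial_sH\le\theta^2$. Hence the entropy does not grow along the line $t=2s$. The shape itself is cheap to learn, because it changes appreciably at only a bounded number of scales.

To make this precise, we describe shapes by proximal maps. Let

$$J_\lambda(y)=\arg\min_{x\in\mathcal C}\Big\{f(x)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad P_{c,r}(y)=\frac{J_r(c+ry)-c}{r}.$$

Let $\Gamma_f=\{(x,q):q\in\partial f(x)\}$. Minty's parametrization (Rockafellar and Wets, 1998, Chapter 12) states that

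$$y\mapsto\big(c+rP_{c,r}(y),\ y-P_{c,r}(y)\big) \tag{3.1}$$

is a bijection from $\mathbb R^d$ onto $\Gamma_f$. Both $P_{c,r}$ and $y\mapsto y-P_{c,r}(y)$ are 1-Lipschitz. In particular, $\|c-J_\lambda(c)\|\le\|c-z\|$ for every minimizer $z$.

Set $R=\sqrt d+7$. Given $d,\gamma,B$, we choose constants in the following order, each depending on the earlier ones:

$$\tau\text{ small},\quad a\text{ small},\quad\eta\text{ small},\quad b\text{ large},\quad\ell\text{ large},\quad\alpha\text{ small},\quad n_0\text{ large}.$$

Here $1/a$, $b/\log(1/a)$ and $\ell$ are integers. We put $m=b(\ell-1)$ and assume $n,N\ge n_0$.

A *template* is a map $P$ from a ball into $\mathbb R^d$, and its graph is $\Gamma(P)=\{(P(y),y-P(y))\}$. A *flat simplex* of order $j\in\{1,\dots,d\}$ consists of points $(w_0,q_0),\dots,(w_j,q_j)\in\Gamma(P)$ such that, for some $\rho\ge\alpha$ and all $1\le i\le j$,

$$\|q_0\|\le\sqrt j+\eta,\quad\|q_i-q_0\|\le\eta,\quad\|w_i-w_0\|\le\rho,\quad\mathrm{dist}\big(w_i,\mathrm{aff}\{w_0,\dots,w_{i-1}\}\big)\ge a\rho .$$

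A template with no flat simplex is *thin*.

**Proposition 3.1.** *For each thin template $P$ on $\mathbb B(0,R)$ and each ball $\mathbb B(c,r)$, there is a procedure $\mathrm{Zoom}(P,c,r)$, running in time at most $(2+4\tau)m$, with the following property. If $f$ has a minimizer $z\in\mathbb B(c,r)$ with $\|P_{z,r}-P\|\le\sqrt\alpha$ on $\mathbb B(0,R)$, then the output is within $re^{-m}/4$ of $z$ with probability at least $1-60\tau$.*

Two further subroutines only estimate proximal points, which can be done by stochastic gradient descent.

- $\mathrm{Test}(c,r)$ estimates $J_r(c)$ to accuracy $r/20$. It accepts if the estimate is within $3r/8$ of $c$.
- $\mathrm{Inspect}(c,r)$ computes a template $P$ within $\alpha^2$ of $P_{c,r}$ on $\mathbb B(0,R+2)$. If $P$ has a flat simplex, the whole search is finished on a slice, as in Lemma B.4. Otherwise it returns an estimate $c'$ of $J_{2r}(c)$ with accuracy $\alpha r$, and the recentered template $y\mapsto P(y+h)-h$ on $\mathbb B(0,R)$, where $h=(c'-c)/r$.

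> **Algorithm 1: Zoom or slice**
>
> Input: $n$ and a ball $\mathbb B(c,r)$ that meets $\mathcal I(1)$. Set $M=\lceil\sqrt n\,\rceil$ and $h_*=\lfloor(1-250\tau)M\rfloor$. Repeat the following *epoch* until $r$ has decreased by a factor $e^n$, and then output $c$.
>
> 1. Let $(c_0,P)=\mathrm{Inspect}(c,r)$ and $r_h=re^{-mh}$. Start a stack containing $c_0$.
> 2. Do $M$ rounds. In each, run $\mathrm{Test}(c_h,r_h)$ on the top entry $c_h$. If it rejects, pop $c_h$ unless $h=0$. If it accepts, compute $c_{h+1}=\mathrm{Zoom}(P,c_h,r_h)$, and push it provided that $\mathbb B(c_{h+1},r_{h+1})\subset\mathbb B(c_h,r_h)$.
> 3. If the stack has an entry $c_{h_*}$ and $\mathrm{Test}(c_{h_*},4r_{h_*})$ accepts, set $(c,r)=(c_{h_*},4r_{h_*})$.
> 4. Otherwise, do the following $\lceil mM\rceil$ times: replace $c$ by the center returned by $\mathrm{Inspect}(c,r)$, and replace $r$ by $r/e$.
>
> The tests in step 2 have failure probability $\tau$. All other tests and inspections have failure probability $n^{-2}$.

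**Proposition 3.2.** *Let $\Lambda_d=R+12$. For all $d$, $\gamma\in(0,1)$ and $B\ge1$, the constants can be chosen so that the following holds for every $\mathcal C$ and all $n,N\ge n_0$. If $\mathbb B(c,r)$ meets $\mathcal I(1)$, then with probability at least $1-\gamma$, Algorithm 1 stops by time $(2+\gamma)n$ and returns a point within $re^{-n}$ of $\mathcal I(\sqrt d+\gamma)\cap\mathbb B(c,\Lambda_dr)$.*

We always halt the algorithm at this deadline. Theorem 2.2(a) follows by undoing the normalization.

## 4 Related work and future directions

Function-specific two-point benchmarks for convex functions originate with Cai and Low (2015). Cai, Chen and Zhu (2023) attain such a benchmark for the minimizer in univariate convex regression. For smooth problems with quadratic growth, averaged stochastic gradient descent is asymptotically optimal in every direction (Polyak and Juditsky, 1992; Duchi and Ruan, 2021). Theorem 2.5 shows that regularity of the coordinate of interest does not suffice for such a conclusion.

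In one dimension, reaching the flat set is noisy binary search. Karp and Kleinberg (2007) found its order for monotone coins. Gretta and Price (2023) found the sharp constant, extending Burnashev and Zigangirov (1974). The case $d=1$ of Theorem 2.2 is a Gaussian analogue of their result.

In higher dimensions, recursive regularization finds nearly stationary points with polylogarithmic overhead (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018). For smooth functions, Foster et al. (2019) bound the noise term in the query complexity between the orders $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-2}\log^3(1/\epsilon)$. Their results allow general noise and are free of the dimension. For Gaussian noise in fixed dimension, Remark 2.3 gives the exact asymptotics, including the dependence on $d$.

Several of our tools are borrowed. The query rule generalizes the posterior median of Horstein (1963), and the stack is the backtracking device of Feige et al. (1994). Passing from a Bayesian information argument to a worst-case algorithm follows Bubeck et al. (2015), who build on Russo and Van Roy (2016). Measuring dimension by entropy increments is standard in fractal geometry (Hochman and Shmerkin, 2012), and counting exceptional scales with a monotone quantity is as in Cheeger and Naber (2013). The complementary dimensions of points and slopes in $\Gamma_f$ appear in Alberti et al. (1992). Areces et al. (2026) use this structure to find stationary points when whole sample functions are observed.

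Our upper bound is asymptotic, holds in probability, and concerns queries only. The threshold $n_0$ is very large, and Zoom is obtained from the minimax theorem. It would be useful to have an efficient algorithm with the same constant, and to know the price when $d$ grows with $T$. We also do not know the exact constant for the regular functions of Theorem 2.5.

## Appendix A: Proofs of the lower bounds

### A.1 Hiding the informative region

**Lemma A.1.** *Fix $\beta>0$. For each $T$, suppose we are given a function $f_0$, disjoint sets $D_1,\dots,D_M$ with $M\to\infty$, and functions $f_{i,\theta}$ such that*

$$\frac{T\,\kappa(f_0,f_{i,\theta})^2}{2\sigma^2}\le(1-\beta)\log M,\qquad\max_i\sup_{x\notin D_i}\|f'_{i,\theta}(x)-f'_{i,\theta'}(x)\|=o(T^{-1/2})$$

*for all $\theta,\theta'$ in a fixed finite set. Then, uniformly over $\mathcal A_T$, the laws of the transcript satisfy*

$$\frac1M\sum_i\|\mathbb P_{i,\theta}-\mathbb P_{i,\theta'}\|_{\rm TV}\to0 .$$

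*Proof.* Let $E_i$ be the event that more than $T/\log^2M$ queries fall in $D_i$. Then $\sum_i\mathbb P_0(E_i)\le\log^2M$.

Under $\mathbb P_{i,\theta}$, the log likelihood ratio against $\mathbb P_0$ is a drift of at most $(1-\beta)\log M$ plus a martingale of variance at most $2\log M$. Chebyshev's inequality gives

$$\mathbb P_{i,\theta}(E_i)\le M^{1-\beta/2}\,\mathbb P_0(E_i)+\frac{8}{\beta^2\log M}.$$

The average of this bound over $i$ tends to zero.

Now stop the algorithm just before the query that would cause $E_i$. The stopped transcripts under $f_{i,\theta}$ and $f_{i,\theta'}$ have Kullback–Leibler divergence at most $4/\log M+o(1)$. Pinsker's inequality completes the proof. ∎

### A.2 Proof of Theorem 2.2(b)

Write $\delta=\delta_T$, $n=\log(1/\delta)$ and $\epsilon=(1-\gamma/2)\epsilon_T$. Choose disjoint balls $D_i=\mathbb B(z_i,n\delta)\subset\mathcal C$ with $\log M=(d-o(1))n$. Fix an integer $k$, take $f_0=0$, and let

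$$f_{i,\theta}(x)=\epsilon\,\|x-z_i-3\theta\delta v\|,\qquad\theta=1,\dots,k .$$

For large $T$ these functions are in $\mathcal F$, and $T\epsilon^2/(2\sigma^2)\le(1-\gamma/2)\log M$. Outside $D_i$, their gradients differ by $O(k\epsilon/n)=o(T^{-1/2})$. So Lemma A.1 applies.

Below level $\epsilon$ the flat set of $f_{i,\theta}$ is its apex, so the modulus in the theorem is zero. For each $i$, the $k$ success events are therefore disjoint. The average success probability is at most $1/k+o(1)$, and $k$ is arbitrary. ∎

For Remark 2.3, take $\delta=T^{-1/2}\log T$ and replace each cone by its Huber smoothing with curvature $H$. The gradient is unchanged, and has norm $\epsilon$, except within distance $\epsilon/H\le\delta$ of the apex. The same argument applies.

### A.3 Proof of Theorem 2.5

Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $s_0=1/10$ and

$$s_j=\tfrac23\,\sigma\sqrt{(d-1)\log T_j/T_j}\qquad(j\ge1),$$

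where $T_j$ grows so quickly that $s_j\le s_{j-1}/100$ and $\log T_j=o(\log T_{j+1})$.

Draw independent uniform signs $\theta_j$. Independently, draw each increment $y_j-y_{j-1}$ uniformly from a maximal $25s_j$-separated subset of $\mathbb B(0,s_{j-1})\subset\mathbb R^{d-1}$, with $y_0=0$. Set $u_1=0$ and $u_{j+1}=u_j-\theta_js_j/2$. Define

$$f(u,y)=\frac{u^2}2+\sum_{j\ge1}\psi_j(u,y),\qquad\psi_j=s_j\max\Big\{6s_j+\frac{\theta_j}2(u-u_j),\ |u-u_j|,\ \|y-y_j\|\Big\}.$$

For $\psi_j'$ use the gradient of the first piece that attains the maximum. Then $\|f'\|\le2$ on $\mathcal C$.

*Every such function is regular.* The limits $u^*$ and $y^*$ satisfy $|u^*-u_j|\le s_j$ and $\|y^*-y_j\|\le2s_j$. Up to a constant, $f$ is $\frac12(u-u^*)^2$ plus the sum of the excesses of the $\psi_j$ over their first pieces. Hence $(u^*,y^*)$ is the unique minimizer, and flat sets at small levels are interior to $\mathcal C$.

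The second piece of $\psi_j$ can be active only if $|u-u_j|\ge4s_j$. In that case $u-u_j$ has the sign of $u-u^*$, and $|u-u^*|\ge3s_j$. The third piece can be active only if $\|y-y_j\|\ge4s_j$. In that case $y-y_j$ makes an angle of at most $\pi/6$ with $y-y^*$.

Since $\sum_js_j<\infty$, every subgradient at an interior point has the form

$$g_u=u-u^*+\sum_j\lambda_js_j\Big(\mathrm{sign}(u-u^*)-\frac{\theta_j}2\Big)-\sum_j\mu_js_j\frac{\theta_j}{2},\qquad g_y=\sum_j\mu_js_j\frac{y-y_j}{\|y-y_j\|}.$$

Here $\lambda_j,\mu_j\in[0,1]$ vanish unless the second or third piece, respectively, is active. It follows that $\|g_y\|\ge\frac12\sum_j\mu_js_j$, and therefore

$$|u-u^*|\le|g_u|+\|g_y\|\le\sqrt2\,\|g\| .$$

At a minimizer of $f-\epsilon u$ with $\epsilon$ small, we may take $g=(\epsilon,0)$. Then all the $\mu_j$ vanish, and

$$\epsilon\le|u-u^*|+\frac32\sum_{j:\,3s_j\le|u-u^*|}s_j\le2|u-u^*| .$$

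By (2.2), $f$ is regular.

*The error at time $T_j$.* Condition on all signs and increments except those with index $j$. There are $M$ possible values of $y_j$, with $\log M\sim\frac{d-1}2\log T_j$. The corresponding sets $D=\{\|y-y_j\|\le12s_j\}$ are disjoint.

Outside $D$ the first piece of $\psi_j$ is inactive, so $\psi_j'$ does not depend on $\theta_j$. The later terms contribute $o(T_j^{-1/2})$ to the gradient. With $f_0=u^2/2+\sum_{i<j}\psi_i$, we have $\kappa(f_0,f)\le1.02s_j$. Thus Lemma A.1 applies with $\beta=1/2$.

The two values of $\theta_j$ give values of $u^*$ that differ by $s_j$. Averaging over $f$, we obtain

$$\mathbb E\,\mathbb P_f\big(\mathrm{err}_v(\hat x_{A_{T_j}},f)\ge s_j/2\big)\ge\tfrac12-o(1).$$

By the reverse Fatou lemma, the limit superior of these probabilities is at least $1/2$ for some $f$. ∎

## Appendix B: Geometry of flat sets

We use the normalization of Section 3. The letter $C$ denotes constants depending only on $d$ and $B$. Replacing $f$ by $f(c+r\,\cdot)/r$ preserves slopes and noise, so we may rescale space freely. We ignore the rounding of query counts. All estimates can be rounded to fine lattices, so that only countably many instances of the subroutines arise.

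### B.1 Proximal maps

**Lemma B.1.** *For any $y$, $\lambda>0$ and $\beta,p\in(0,1)$, the point $J_\lambda(y)$ can be estimated to accuracy $\beta\lambda$, with failure probability $p$, in time $C\beta^{-2}\log(2/p)$.*

*Proof.* Write $J=J_\lambda(y)$, and let $\Pi$ be the projection onto $\mathcal C$. The function $f$ has a $B\sqrt N$-Lipschitz convex extension to $\mathbb R^d$. So there is $g\in\partial f(J)$ with $\|g\|\le B\sqrt N$ such that $J=\Pi(J+(y-\lambda g-J)/t)$ for all $t\ge1$.

Iterate $x_{t+1}=\Pi(x_t+(y-\lambda Y_t-x_t)/t)$, where $Y_t$ is the response at $x_t$. By monotonicity of $\partial f$, the errors $a_t=\mathbb E\|x_t-J\|^2$ satisfy

$$t^2a_{t+1}\le(t-1)^2a_t+\lambda^2(4B^2+d)N .$$

Thus $a_{t+1}\le C\lambda^2N/t$. Take a coordinatewise median of independent runs. ∎

Since $P_{c,r}$ is 1-Lipschitz, an inspection needs it only on a fixed finite grid. It therefore takes time $O(\log n)$.

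**Lemma B.2.** *Let $z$ minimize $f$, and let $\beta\in(0,1)$. Suppose that the intervals $[r_i',r_i]$ have disjoint interiors, and that $\sup_{\mathbb B(0,R)}\|P_{z,r_i}-P_{z,r_i'}\|\ge\beta$ for each $i$. Then there are at most $C\beta^{-d-2}$ intervals.*

*Proof.* With $f=\infty$ outside $\mathcal C$, let

$$e_r(y)=\min_x\Big\{\frac{f(z+rx)-f(z)}r+\frac{\|x-y\|^2}2\Big\}.$$

Then $0\le e_r(y)\le\|y\|^2/2$ and $\nabla e_r(y)=y-P_{z,r}(y)$. By convexity, $e_r$ is nondecreasing in $r$.

The function $h_i=e_{r_i}-e_{r_i'}$ is nonnegative and has 2-Lipschitz gradient, so $h_i\ge\|\nabla h_i\|^2/4$. Hence $h_i\ge\beta^2/16$ on a ball of radius $\beta/4$ inside $\mathbb B(0,R+1)$. Now integrate the inequality $\sum_ih_i(y)\le\|y\|^2/2$ over $\mathbb B(0,R+1)$. ∎

### B.2 Thin templates

Partition the ball of slopes $\mathbb B(0,\sqrt d+1)$ into $K_\eta$ cells of diameter at most $\eta$. For a template $P$, put

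$$S_j=\{w:\ (w,q)\in\Gamma(P)\text{ for some }\|q\|\le\sqrt j+\eta\}.$$

**Lemma B.3.** *Let $P$ be thin.*

*(i) Suppose that $\|P_{c,r}-P\|\le\beta$ on $\mathbb B(0,R)$, where $\alpha\le\beta\le\sqrt\alpha$, and that $z'\in\mathcal I(1)\cap\mathbb B(c,r)$. Then $\mathcal I(1)\subset\mathbb B(z',3K_\eta\beta r)$.*

*(ii) If $1\le j\le d$ and $e^{-b}\rho\ge\alpha$, then every subset of $S_j$ of diameter at most $\rho$ is a union of at most $e^{(j-1+\tau^2)b}$ sets of diameter at most $e^{-b}\rho$.*

*Proof.* (i) Take $c=0$ and $r=1$. The compact set $\{(x,q)\in\Gamma_f:\|q\|\le1\}$ projects onto the unit ball of slopes with nonempty convex fibers. It is therefore connected, and so is $\mathcal I(1)$.

If the conclusion fails, then $\mathcal I(1)$ has points at distances $0,3\beta,\dots,3K_\eta\beta\le1$ from $z'$. Their parameters in (3.1) have norm at most 3. The corresponding points of $\Gamma(P)$ have positions at least $\beta$ apart and slopes of norm at most $1+\eta$. Two of these slopes lie in the same cell, giving a flat simplex of order one.

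(ii) Split the set into $K_\eta$ parts according to the cell of the slope. Within one part, greedily select points at distance at least $a\rho$ from the affine hull of those already selected. Since $P$ is thin, at most $j$ points are selected.

The part thus lies within $a\rho$ of an affine space of dimension $j-1$, and splits into $Ca^{-(j-1)}$ sets of diameter at most $a\rho$. Repeating this $b/\log(1/a)$ times gives at most

$$K_\eta\exp\Big(\Big(j-1+\frac{\log C}{\log(1/a)}\Big)b\Big)$$

sets. Choose $a$ so that $\log C/\log(1/a)\le\tau^2/2$, and $b$ so that $K_\eta\le e^{\tau^2b/2}$. ∎

### B.3 Reduction to a slice

**Lemma B.4.** *Assume Proposition 3.2 in dimensions below $d$. Suppose that $\mathbb B(c,r)$ meets $\mathcal I(1)$, that $\|P_{c,r}-P\|\le\alpha^2$ on $\mathbb B(0,R+2)$, and that $P$ has a flat simplex. Then for any $n'\ge0$ one can find a point within $re^{-n'}$ of $\mathcal I(\sqrt d+\gamma)\cap\mathbb B(c,(R+7)r)$, in time $(2+\gamma/2)n'+O(1)$ and with probability at least $1-3\gamma/4$.*

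*Proof.* The hypotheses give $\|P\|\le R+6$, so the simplex has $\rho\le2(R+6)/a$. Let $j$ be its order and $p$ its first slope. Map its vertices into the original space by $w\mapsto c+rw$, move the origin to their barycenter, and take $\rho r$ as the unit of length.

The vertices $\hat w_i$ now have norm at most 2. There are points $(w_i,q_i)\in\Gamma_f$ with $\|w_i-\hat w_i\|\le\eta$ and $\|q_i-p\|\le2\eta$.

Let $U$ be the span of the $\hat w_i$, let $V=U^\perp$, and put $k=d-j$. Subscripts $U$ and $V$ denote projections. The simplex contains $U\cap\mathbb B(0,c_a)$ for some $c_a>0$ depending only on $a$ and $d$. Below, $o(1)$ refers to $\eta\to0$ with $a,d,\gamma$ fixed.

*Step 1: the slope along $U$ is nearly fixed.* Let $(x,g)\in\Gamma_f$ with $\|x\|\le1$. Monotonicity gives $\langle g-p,w_i-x\rangle\le8\eta$. Maximizing over $i$ yields

$$c_a\|(g-p)_U\|\le8\eta+(\|x\|+\eta)\|g-p\|. \tag{B.1}$$

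Thus, if $x=o(1)$ and $g_V=O(1)$, then $g_U=p_U+o(1)$.

*Step 2: a starting point on the slice.* For $\eta<c_a$, the projection of $\mathrm{conv}\{w_i\}$ onto $U$ contains zero. So this convex hull contains a point $x_0\in V\cap\mathcal C$, and $\|x_0\|\le\eta$. Averaging the subgradient inequalities at the $w_i$ gives

$$f(x)\ge f(x_0)+\langle p,x-x_0\rangle-2\eta(\|x\|+3). \tag{B.2}$$

Let $\tilde f$ be the restriction of $f$ to $V\cap\mathcal C$. Projecting the responses onto $V$ gives an oracle for $\tilde f$. Let $\tilde J$ be its proximal map with parameter $\lambda=\sqrt\eta$. Put $x_1=\tilde J(\lambda p_V)$ and $p_1=p_V-x_1/\lambda\in\partial\tilde f(x_1)$.

Combining (B.2) at $x_1$ with the subgradient inequality for $p_1$ gives

$$\langle x_1,x_1-x_0\rangle\le2\lambda\eta(\|x_1\|+3).$$

Hence $\|x_1\|=O(\eta^{3/4})$ and $p_1=p_V+o(1)$.

*Step 3: the recursive call.* For $1\le i\le\lceil\eta^{-1/4}\rceil$, put $x_{i+1}=\tilde J(x_i)$ and $p_{i+1}=(x_i-x_{i+1})/\lambda$. By monotonicity,

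$$\|p_{i+1}\|^2+\|p_i-p_{i+1}\|^2\le\|p_i\|^2 .$$

So all the $x_i$ are $o(1)$, and $\min_i\|p_i-p_{i+1}\|=o(1)$.

Since $\tilde J$ is nonexpansive, Lemma B.1 estimates all these points to accuracy $\eta^2$ in constant time, with failure probability $\gamma/4$. Choose $i$ to minimize the estimate of $\|p_i-p_{i+1}\|$, and let $(\hat x,\hat p)$ be the estimate of $(x_{i+1},p_{i+1})$.

Apply Proposition 3.2 in dimension $k$, with parameters $\gamma/2$ and $B+1$, to $\tilde f-\langle\hat p,\cdot\rangle$ and the ball $\mathbb B(\hat x,\eta)$. Its hypothesis holds because of the point $x_{i+1}$. If necessary, raise $n'$ to the threshold required there. In the original units, the output is within $re^{-n'}$ of a point $x$ such that

$$\|x-\hat x\|\le\Lambda_k\eta,\qquad\|\tilde g-\hat p\|\le\sqrt k+\gamma/2\quad\text{for some }\tilde g\in\partial\tilde f(x).$$

Both $p_i$ and $(x_i-x)/\lambda$ equal $\hat p+o(1)$. The inequality $\langle\tilde g-p_i,x_i-x\rangle\le0$ therefore gives $\langle\tilde g-\hat p,\hat p\rangle\le o(1)$. Consequently,

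$$\|\tilde g\|^2\le\|p_V\|^2+(\sqrt k+\gamma/2)^2+o(1).$$

*Step 4: lifting the subgradient.* Let $x^{(t)}$ minimize $f(w)-\langle\tilde g,w\rangle+\|w-x\|^2+t\|w_U\|^2$ over $\mathcal C$. By compactness, $x^{(t)}\to x$ as $t\to\infty$. The subgradients

$$g^{(t)}=\tilde g-2(x^{(t)}-x)-2t\,x^{(t)}_U\in\partial f(x^{(t)})$$

satisfy $g^{(t)}_V\to\tilde g$, and so are bounded by (B.1). A limit point $g\in\partial f(x)$ has $g_V=\tilde g$ and $g_U=p_U+o(1)$. For small $\eta$,

$$\|g\|^2\le j+(\sqrt k+\gamma/2)^2+o(1)\le(\sqrt d+\gamma)^2 .$$

Finally, $x=o(1)$. In the original units it is within $r$ of the barycenter, and so lies in $\mathbb B(c,(R+7)r)$. ∎

## Appendix C: Analysis of the algorithm

### C.1 The information in one query

Gradients may be as large as the noise, so the information in a query is not determined by conditional means alone. The next lemma recovers the sharp Gaussian constant after a small change of measure.

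**Lemma C.1.** *Let $(W,\mu)$ be random, with $\|\mu\|\le2B$ and $\mathbb E\mu=0$. Let $Y=\mu+\xi$, where $\xi\sim\mathsf N(0,I_d)$ is independent of $(W,\mu)$. Let $Q$ be an event of positive probability determined by $W$. Write $p$ and $p_Q$ for the densities of $Y$ and of $Y$ given $Q$, and suppose that $D_{\rm kl}(p_Q\|p)=\beta^2/2$ with $0\le\beta\le1$.*

*Then there is a law $\tilde{\mathbb P}$ for $(W,\mu)$, absolutely continuous with respect to $\mathbb P(\cdot\mid Q)$, such that*

$$\|\tilde{\mathbb P}-\mathbb P(\cdot\mid Q)\|_{\rm TV}\le\beta/2,\qquad\|\tilde{\mathbb E}\mu\|\le\beta(1+C\sqrt\beta).$$

*Proof.* Take $\tilde{\mathbb P}=\int\mathbb P(\cdot\mid Q,Y=y)\,p(y)\,dy$. The first bound follows from Pinsker's inequality.

Let $e$ be a unit vector with $\langle e,\tilde{\mathbb E}\mu\rangle=\|\tilde{\mathbb E}\mu\|$, and put

$$s(y)=\mathbb E[\langle e,\xi\rangle\mid Q,Y=y]=\big\langle e,\ y-\mathbb E[\mu\mid Q,Y=y]\big\rangle .$$

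Then $\int sp_Q=0$, $\int s^2p_Q\le1$ and $\int sp=-\|\tilde{\mathbb E}\mu\|$. This settles the case $\beta=0$.

Since $|s(y)|\le\|y\|+2B$, all exponential moments of $s$ under $p$ and $p_Q$ are bounded in terms of $d$ and $B$. By Cauchy–Schwarz,

$$\int s^2p\le1+\Big(\int s^4(p+p_Q)\int|p-p_Q|\Big)^{1/2}\le1+C\sqrt\beta .$$

The variational formula for the divergence, with test function $\beta s$, now gives

$$\frac{\beta^2}2\ge-\log\int e^{\beta s}p\ge1-\int e^{\beta s}p\ge\beta\|\tilde{\mathbb E}\mu\|-\frac{\beta^2}2(1+C\sqrt\beta).$$

Rearranging proves the second bound. ∎

### C.2 Proof of Proposition 3.1

Take $c=0$ and $r=1$, and put $\rho_i=e^{-bi}$. Let $\mathcal K$ be the class of pairs $(f,z)$ that satisfy the hypothesis. By Lemma B.3(i), and since $\alpha$ is small, every such pair has

$$\mathcal I_f(1)\subset\mathbb B(z,\rho_\ell). \tag{C.1}$$

*Step 1: reduction to a prior.* We query only points of a fine finite net $X\subset\mathcal C$. The law of the output then depends on $f$ only through the bounded vector $(f'(x))_{x\in X}$. This dependence is continuous in total variation, uniformly over algorithms with the given budget.

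So there is a finite subclass of $\mathcal K$ that approximates every pair to within $\tau$ in total variation and $e^{-m}/10$ in $z$. By the minimax theorem for a finite parameter set, it suffices to treat each prior on this subclass. For a pair $(f,Z)$ drawn from such a prior, we will locate $Z$ to accuracy $e^{-m}/10$ with failure probability at most $57\tau$.

*Step 2: the query rule.* Let $(\chi_{x'})_{x'\in X}$ be a continuous partition of unity on $\mathcal C$, with each $\chi_{x'}$ supported close to $x'$. Given the history $\mathcal Y_t=(Y_0,\dots,Y_{t-1})$, let

$$\varphi_t(x)=\sum_{x'\in X}\chi_{x'}(x)\,\mathbb E[f'(x')\mid\mathcal Y_t].$$

By Brouwer's theorem, $x\mapsto\Pi(x-\varphi_t(x))$ has a fixed point $x_t$, which we select measurably. It satisfies $\langle\varphi_t(x_t),w-x_t\rangle\ge0$ for all $w\in\mathcal C$.

Query a point $X_t$ drawn with probabilities $\chi_{x'}(x_t)$. Discard $X_t$, and record only the centered response

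$$Y_t=G_t+\sqrt N\xi_t,\qquad G_t=f'(X_t)-\varphi_t(x_t).$$

Then $\mathbb E[G_t\mid\mathcal Y_t]=0$ and $\|G_t\|\le2B\sqrt N$. If the net is fine enough, monotonicity and convexity give

$$\langle G_t-q,x_t-w\rangle\ge-\rho_\ell\quad\text{for all }(w,q)\in\Gamma_f\text{ with }\|q\|\le R, \tag{C.2}$$

$$\langle G_t,x_t-Z\rangle\ge f(x_t)-f(Z)-\rho_\ell. \tag{C.3}$$

For $0\le i\le\ell$, let $Z_i$ be the half-open cube of the grid $\rho_i\mathbb Z^d$ that contains $Z$. These grids are nested. Define

$$H_i(t)=H(Z_i\mid\mathcal Y_t),\qquad D_{t,i}=2N\,D_{\rm kl}\big(\mathcal L(Y_t\mid Z_i,\mathcal Y_t)\,\big\|\,\mathcal L(Y_t\mid\mathcal Y_t)\big),$$

where $H$ is conditional entropy. Then

$$\mathbb ED_{t,i}=2N\big(H_i(t)-H_i(t+1)\big). \tag{C.4}$$

*Step 3: exceptional steps are rare.* Let $\zeta$ and $W$ be functions of $(f,Z)$ with $\|\zeta\|^2\le d+1$, and put $\bar\zeta_t=\mathbb E[\zeta\mid W,\mathcal Y_t]$. Since the noise is independent,

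$$\mathrm{Cov}(\zeta,G_t\mid W,\mathcal Y_t)=\mathbb E\big[(\bar\zeta_{t+1}-\bar\zeta_t)Y_t^\top\mid W,\mathcal Y_t\big].$$

Cauchy–Schwarz and the orthogonality of martingale increments give

$$\sum_t\mathbb E\,\|\mathrm{Cov}(\zeta,G_t\mid W,\mathcal Y_t)\|_F^2\le CN. \tag{C.5}$$

The constant does not depend on the number of coordinates of $\zeta$.

Fix a finite $\rho_\ell$-net $\mathcal N$ of $\mathbb B(0,R)$. For $1\le i\le\ell$, form the vector

$$\zeta_i=\rho_i^{-1}\Big(Z-\mathrm{corner}(Z_i),\ \big(P_{Z,1}(y)-P(y)\big)_{y\in\mathcal N}\Big).$$

Taking $\alpha\le\rho_\ell^2/|\mathcal N|$ ensures that $\|\zeta_i\|^2\le d+1$. Call step $t$ *exceptional at level $i$* if

$$\|\mathrm{Cov}(\zeta_i,G_t\mid Z_i,\mathcal Y_t)\|_F>1\quad\text{or}\quad\|x_t\|>3,$$

and let $e_i(t)$ be the probability of this event. We claim that

$$\sum_te_i(t)\le CN. \tag{C.6}$$

The first condition is controlled directly by (C.5). For the second, note that a minimizer of $f+\|\cdot-x\|$ lies in $\mathcal I_f(1)$. Therefore $f(x)-f(Z)\ge\mathrm{dist}(x,\mathcal I_f(1))$.

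If $\|x_t\|>3$, then (C.1) and (C.3) give $\langle G_t,x_t-Z\rangle\ge1$. Hence $\mathrm{tr}\,\mathrm{Cov}(Z,G_t\mid\mathcal Y_t)\le-1$. Applying (C.5) with $\zeta=Z$ and constant $W$ proves (C.6).

*Step 4: an uninformative query is near a flat point.* Fix $\mathcal Y_t$ and a value $Q$ of $Z_i$ for which the step is not exceptional and $D=D_{t,i}\le d$. Let $(f_0,z_0)$ be any pair in the support of the prior with $z_0\in Q$. We show that there is $(w,q)\in\Gamma_{f_0}$ with

$$\|x_t-w\|\le K\rho_i,\qquad\|q\|\le\sqrt D+\eta/2,\qquad\|w-z_0+q\|\le R, \tag{C.7}$$

where $K=C/\eta$. In particular, $K$ does not depend on $b$ or $\ell$.

Apply Lemma C.1 to $\mu=G_t/\sqrt N$, and put $\bar g=\tilde{\mathbb E}G_t$. For large $N$, we have $\|\bar g\|\le\sqrt D+\eta/4$.

The change of measure has total variation $O(N^{-1/2})$, while $\|G_t\|=O(\sqrt N)$. So it changes the means of $G_t$ and $\zeta_iG_t^\top$ by at most $C$. Let $\zeta_i^0$ be the value of $\zeta_i$ at $(f_0,z_0)$. The covariance bound then gives

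$$\big\|\tilde{\mathbb E}[(\zeta_i-\zeta_i^0)G_t^\top]\big\|_F\le C. \tag{C.8}$$

For $\|y\|\le R$, let $(w_y,q_y)=(Z+P_{Z,1}(y),\,y-P_{Z,1}(y))\in\Gamma_f$, and let $(w_y^0,q_y^0)$ be the same point for $(f_0,z_0)$. Since $P_{Z,1}(0)=0$, we have $\|q_y\|\le R$ and $\|w_y\|\le R+1$. The two points differ by at most $C\rho_i$, so (C.2) yields

$$\langle G_t-q_y^0,x_t-w_y^0\rangle\ge\langle G_t,w_y-w_y^0\rangle-C\rho_i .$$

For $y\in\mathcal N$, the vector $(w_y-w_y^0)/\rho_i$ is the sum of two blocks of $\zeta_i-\zeta_i^0$. Taking $\tilde{\mathbb E}$ and using (C.8), we obtain

$$\langle\bar g-q_y^0,\ x_t-w_y^0\rangle\ge-C_1\rho_i \tag{C.9}$$

with $C_1=C_1(d,B)$. After enlarging $C_1$, Lipschitz continuity extends this to all $\|y\|\le R$.

For $0<\lambda\le1$, let $(w^\lambda,q^\lambda)$ be the point of $\Gamma_{f_0}$ with $w^\lambda+\lambda q^\lambda=x_t+\lambda\bar g$. It depends continuously on $\lambda$, and its parameter is

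$$y=x_t-z_0+\bar g+(1-\lambda)(q^\lambda-\bar g).$$

This lies in $\mathbb B(0,R)$ if $\lambda=1$ or $\|q^\lambda-\bar g\|\le1$. In either case, (C.9) reads $\lambda\|q^\lambda-\bar g\|^2\le C_1\rho_i$.

Let $\lambda_0=16C_1\rho_i/\eta^2$, which is less than one for large $b$. On $[\lambda_0,1]$, the quantity $\|q^\lambda-\bar g\|$ cannot lie in $(\eta/4,1]$. It is at most $\eta/4$ at $\lambda=1$, and by continuity it is at most $\eta/4$ at $\lambda_0$. The point with $\lambda=\lambda_0$ satisfies (C.7).

*Step 5: the entropy recursion.* Let $\iota$ be the least $j\in\{1,\dots,d\}$ with $D_{t,i}\le j$. Set $\iota=d+1$ if there is no such $j$, or if the step is exceptional. Then $\iota$ is a function of $(Z_i,\mathcal Y_t)$, and

$$\mathbb E(\iota-1)\le\mathbb ED_{t,i}+d\,e_i(t).$$

Fix $\mathcal Y_t$ and $Z_{i-1}$. By (C.7), every subcube with $\iota=j\le d$ contains a point $z_0$ such that $x_t-z_0$ is within $(K+1)\rho_i$ of $S_j$. For large $b$, the points of $S_j$ arising in this way form a set of diameter at most $2\sqrt d\,\rho_{i-1}$.

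Lemma B.3(ii) divides this set into at most $e^{(j-1+\tau^2)b}$ pieces of diameter at most $2\sqrt d\,\rho_i$. Each piece accounts for at most $(CK)^d\le e^{\tau^2b}$ subcubes. So at most $e^{(j-1+2\tau^2)b}$ subcubes have $\iota=j$. The same bound is trivial for $j=d+1$.

Encoding first $\iota$ and then the subcube gives

$$H_i(t)-H_{i-1}(t)\le\log(d+1)+b\,\mathbb E(\iota-1+2\tau^2)\le b\big(\mathbb ED_{t,i}+d\,e_i(t)+3\tau^2\big).$$

With $\pi_0=1/(2bN)$, equation (C.4) turns this into

$$H_i(t+1)\le(1-\pi_0)H_i(t)+\pi_0H_{i-1}(t)+\frac{3\tau^2+d\,e_i(t)}{2N}.$$

The boundary values satisfy $H_0(t)\le d\log3$ and $H_i(0)\le d\log3+dbi$. Unrolling the recursion to $t_1=2(1+\tau)b\ell N$ and using (C.6), we find

$$H_\ell(t_1)\le d\log3+db\ell\;\mathbb P\big(\mathrm{Bin}(t_1,\pi_0)<\ell\big)+6\tau^2b\ell+C\ell .$$

The binomial has mean $(1+\tau)\ell$, so the probability is at most $2/(\tau^2\ell)$. For large $b$ and $\ell$, it follows that $H_\ell(t_1)\le7\tau^2b\ell$.

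*Step 6: the output.* Continue for another $\tau b\ell N$ steps, and output $x_t$ for a uniformly chosen one of them. By (C.4), the mean of $D_{t,\ell}$ is at most $14\tau$. By (C.6), the chosen step is exceptional with probability at most $C/(\tau b\ell)\le\tau$.

Thus, with probability at least $1-57\tau$, the step is not exceptional and $D_{t,\ell}\le1/4$. In that case (C.7), applied to the true pair, puts $x_t$ within $K\rho_\ell$ of $\mathcal I_f(1)$. By (C.1),

$$\|x_t-Z\|\le(K+1)\rho_\ell\le e^{-m}/10 .$$

The time used is $(2+3\tau)b\ell\le(2+4\tau)m$. ∎

### C.3 Proof of Proposition 3.2

We use induction on $d$; the case $d=0$ is trivial. Take the initial radius to be one, and fix a minimizer $z$. There are $O(n)$ calls with failure probability $n^{-2}$, so all of them are accurate except on an event of probability $o(1)$.

*The subroutines.* An accurate $\mathrm{Test}(c,r)$ accepts whenever $\|c-z\|\le r/4$. If it accepts, then $J_r(c)\in\mathcal I(1)\cap\mathbb B(c,0.425r)$.

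Suppose that $\mathbb B(c,r)$ meets $\mathcal I(1)$ and that $\mathrm{Inspect}(c,r)$ finds a thin template. By Lemma B.3(i), $\mathcal I(1)$ has diameter at most $6K_\eta\alpha r$. In particular $\|c-z\|\le3r/2$, so $J_{2r}(c)\in\mathcal I(1)$. It follows that

$$\|c'-z\|\le(6K_\eta+1)\alpha r .$$

Also $\|P_{z,r}-P_{c',r}\|\le2\|z-c'\|/r$. So for small $\alpha$, the returned template is thin and lies within $\sqrt\alpha/2$ of $P_{z,r}$ on $\mathbb B(0,R)$.

These facts show that steps 3 and 4 both preserve the condition that $\mathbb B(c,r)$ meets $\mathcal I(1)$. Each update moves the center by at most $3r$ and divides the radius by at least $e$. Hence the center moves by at most 5 in total.

*Steady epochs.* Call an epoch *steady* if $\|P_{z,r'}-P_{z,r}\|\le\sqrt\alpha/2$ on $\mathbb B(0,R)$ for all $r'\in[r_M,r]$. In a steady epoch, the template condition of Proposition 3.1 holds at every radius $r_h$. Lemma B.3(i) also gives $\mathcal I(1)\subset\mathbb B(z,r_h/20)$. So an accurate test accepts $c_h$ only if $\|c_h-z\|\le r_h/2$.

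Say that a round *errs* if its test is inaccurate, or if Zoom misses its guarantee although its hypothesis holds. Given the past, this has probability at most $61\tau$. By Azuma's inequality, the number $E$ of such rounds is at most $62\tau M$, except with probability $e^{-\tau^2M/2}$.

Let $h$ be the index of the top entry, and let $h'$ be the largest index whose ball contains $z$. The balls are nested, so $\Phi=2h'-h$ changes by at most one in each round.

A round that does not err increases $\Phi$, unless it pops an entry whose ball contains $z$. Such an entry has $\|c_h-z\|>r_h/4$, and so was pushed in a round that erred. At the end of step 2, therefore,

$$h'\ge\Phi\ge M-4E\ge h_* .$$

Then $\|c_{h_*}-z\|\le r_{h_*}$, and step 3 accepts. A union bound shows that, with probability $1-o(1)$, no steady epoch reaches step 4.

*The running time.* Epochs that reach step 4 have intervals $[r_M,r]$ with disjoint interiors. By Lemma B.2 there are $O(1)$ of them, so step 4 takes total time $O(\sqrt n\log n)$.

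For large $m$, each test in step 2 takes time at most $\tau m$. Steps 1 to 3 of an epoch then take time at most $(2+5\tau)mM+O(\log n)$. Every epoch decreases $\log r$ by at least $mh_*-\log4$. For small $\tau$, the time spent before the radius reaches $e^{-s}$ is therefore at most

$$(2+\gamma/2)s+O(\sqrt n\log n).$$

If no flat simplex is ever found, the final center is within $e^{-n}$ of a point of $\mathcal I(1)$. If one is found at radius $e^{-s}$, apply Lemma B.4 with $n'=\max(n-s,0)$.

In either case, the flat point is within $R+12$ of the initial center. The total time is at most $(2+\gamma/2)n+o(n)$, and the failure probability is at most $3\gamma/4+o(1)$. ∎

### C.4 Proof of Theorem 2.2(a)

Take a ball $\mathbb B(c,r)\supset\mathcal C$. For $\gamma'\in(0,1)$, put

$$n=\log(r/\delta_T),\qquad N=\frac{T}{(2+\gamma')n}.$$

Both tend to infinity. Multiply $f$ and the responses by $\sqrt N/\sigma$, apply Proposition 3.2 with parameters $\gamma'$ and $B=\max(1,L/\sigma)$, and project the output onto $\mathcal C$.

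This uses at most $T$ queries. With probability at least $1-\gamma'$, the result is within $\delta_T$ of the flat set at level

$$(\sqrt d+\gamma')\frac{\sigma}{\sqrt N}=\big(1+O(\gamma')+o(1)\big)\epsilon_T .$$

Let $\gamma'\to0$ slowly enough that $n,N\ge n_0$ still holds. This proves the first assertion, and (2.2) gives the second. ∎
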